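# The Price of Meta-modelling in the Description Logic $\mathcal{ALCM}$: Tight Bounds for Analytic Refutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez, Rohrer and Severi proved that consistency in $\mathcal{ALCM}$ is ExpTime-complete, using a tableau with $O(2^{n^4})$ nodes. We lower the running time to $2^{O(n^2)}$ and study how much further one can go. Analytic refutations model tableau reasoning with caching and learning, restricted to subconcepts of the input. We prove unconditionally that their worst-case size is $2^{\Theta(n^2)}$. This holds even for pairwise disjoint role assertions, where $\mathcal{ALC}$ needs only $2^{O(n)}$. If, in addition, the knowledge base forces no equalities between individuals, well-foundedness alone makes the size $2^{\Theta(n\log n)}$. For arbitrary algorithms, the exponent $2$ cannot be lowered unless $\mathrm{NTIME}(N^2)\subseteq\mathrm{DTIME}(2^{O(N^c)})$ for some $c<2$.

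## 1 Introduction

The purpose of this work is to measure the cost of the meta-modelling of Motz, Rohrer and Severi [2]. In their approach, an axiom $a=_{\mathsf m}A$ states that the individual $a$ and the concept $A$ denote the same well-founded set.

Martínez, Rohrer and Severi [1] showed that adding such axioms to $\mathcal{ALC}$ keeps consistency in ExpTime. Their algorithm takes $O(2^{n^4})$ steps on a knowledge base of size $n$. They concluded that meta-modelling leaves the complexity unchanged, and proposed optimizing the algorithm as future work.

We look at the exponent, where the two logics turn out to differ. Our results are as follows.

1. We decide consistency in $\mathcal{ALCM}$ in time $2^{O(n^2)}$. The graph of [1] can have $2^{\Omega(n^3)}$ nodes, so this needs a different algorithm (Section 4).

2. We define *analytic refutations*. They allow any branching, caching and learning on assertions built from subconcepts of the input, and they get all reasoning about the Tbox and the Mbox for free. Their worst-case size is $2^{\Theta(n^2)}$, even when no two role assertions share an individual. On such Aboxes, $\mathcal{ALC}$ has refutations of size $2^{O(n)}$ (Sections 5 and 6.3).

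3. That lower bound uses extensionality to identify individuals. When no identification is forced, we show that well-foundedness has its own cost. On the same Aboxes, the worst-case size of analytic refutations is then $2^{\Theta(n\log n)}$ (Section 6.4).

4. Any algorithm running in time $2^{O(n^c)}$ on these Aboxes, with $1\le c<2$, would give $\mathrm{NTIME}(N^2)\subseteq\mathrm{DTIME}(2^{O(N^c)})$. We also prove a parameterized version from the Satisfiability Hypothesis (Section 7).

The bounds in items 2 and 3 use no complexity assumption, but they concern analytic refutations only. Item 4 concerns all algorithms and is conditional.

## 2 How Meta-modelling Connects an Abox

In $\mathcal{ALC}$, the connected components of an Abox can be checked independently. An Mbox links them in two ways.

**Example 1 (Extensionality).** Take the disjoint assertions $R(a,b')$, $R(b,c')$ and $R(c,a')$. Equate both $a$ and $a'$ with $A$, both $b$ and $b'$ with $B$, and both $c$ and $c'$ with $C$. In every model, the three assertions close up into a cycle.

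**Example 2 (Well-foundedness).** Take the Mbox
$$x=_{\mathsf m}X,\qquad \bar x=_{\mathsf m}\bar X,\qquad p=_{\mathsf m}P,\qquad g=_{\mathsf m}G$$
and the assertions $(P\sqcup\forall R.G)(x)$ and $R(x,\bar x)$. Then $x\in p$ or $\bar x\in g$. Two well-founded sets cannot belong to each other, so $X(p)$ and $\bar X(g)$ cannot both hold. Thus $p$ and $g$ constrain each other, although neither occurs in a role assertion.

## 3 The Description Logics $\mathcal{ALC}$ and $\mathcal{ALCM}$

We use the standard syntax and semantics of $\mathcal{ALC}$ concepts and follow [1] for the rest. A *knowledge base* $\mathcal K=(\mathcal T,\mathcal A,\mathcal M)$ consists of

- a Tbox $\mathcal T$ of inclusions $C\sqsubseteq D$;
- an Abox $\mathcal A$ of assertions $C(a)$, $R(a,b)$, $a=b$ and $a\neq b$;
- an Mbox $\mathcal M$ of axioms $a=_{\mathsf m}A$, with $A$ atomic.

The set of individuals of $\mathcal M$ is $\mathsf{dom}(\mathcal M)$. An $\mathcal{ALC}$ knowledge base is one with an empty Mbox. We assume that $\mathcal K$ has at least one individual.

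**Definition 1 (Model).** For a non-empty set $S_0$ of atoms, let $S_{h+1}=S_h\cup\mathcal P(S_h)$. A *model* of $\mathcal K$ is an $\mathcal{ALC}$ model $\mathcal I$ of $(\mathcal T,\mathcal A)$ whose domain is a subset of some $S_h$, and in which $a^{\mathcal I}=A^{\mathcal I}$ for every $a=_{\mathsf m}A$ in $\mathcal M$.

As in [1], the *size* $n$ of $\mathcal K$ is its number of symbols. Let $\mathsf{sc}(\mathcal K)$ be the set of subconcepts of

- $\mathsf{NNF}(\neg C\sqcup D)$, for $C\sqsubseteq D$ in $\mathcal T$;
- $\mathsf{NNF}(C)$, for $C(a)$ in $\mathcal A$;
- the concepts of $\mathcal M$.

Here $\mathsf{NNF}$ denotes negation normal form. Let $\sigma$ be the number of individuals plus $|\mathsf{sc}(\mathcal K)|$, and let $m=|\mathcal M|$. Both are $O(n)$.

**Definition 2 (Forests and Matchings).** An Abox without equality assertions is a *forest* if its role assertions, viewed as undirected edges, form a multigraph without cycles. It is a *matching* if, moreover, no individual occurs in two role assertions.

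**Definition 3 (Separated Knowledge Base).** $\mathcal K$ is *separated* if it has no equality assertions and, for any two different axioms $a=_{\mathsf m}A$ and $b=_{\mathsf m}B$, the names $a$ and $b$ differ and $\mathcal T\not\models A\equiv B$.

A *type* is the set of concepts of $\mathsf{sc}(\mathcal K)$ that hold at some element of some $\mathcal{ALC}$ model of $\mathcal T$. A pair of types $(t,t')$ is *$R$-compatible* if

- $\forall R.C\in t$ implies $C\in t'$, and
- $\exists R.C\in\mathsf{sc}(\mathcal K)\setminus t$ implies $C\notin t'$.

The following facts are standard.

**Lemma 1 (Types).**

1. The types can be computed in time $2^{O(d)}n^{O(1)}$, where $d\le\sigma$ counts the atomic concepts and the $\exists$- and $\forall$-restrictions in $\mathsf{sc}(\mathcal K)$.
2. In a model of $\mathcal T$, adding $R$-edges between elements with $R$-compatible types changes no type.
3. An $\mathcal{ALC}$ knowledge base without assertions $a=b$ or $a\ne a$ is consistent iff its individuals can be given types that agree with the concept assertions and are compatible along the role assertions. In that case it has a model in which different names denote different elements.

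Part 1 is type elimination [4], and part 2 is an induction on concepts. For part 3, take a disjoint union of one model per individual and add the asserted edges.

The next lemma restates the canonical model construction of [1,2].

**Lemma 2 (From Elements to Sets).** Let $\mathcal J$ be an $\mathcal{ALC}$ interpretation with an element that is not named in $\mathcal M$. Suppose that

1. $a^{\mathcal J}=b^{\mathcal J}$ iff $A^{\mathcal J}=B^{\mathcal J}$, for all $a=_{\mathsf m}A$ and $b=_{\mathsf m}B$ in $\mathcal M$;
2. the relation $\{(a^{\mathcal J},b^{\mathcal J})\mid a\in\mathsf{dom}(\mathcal M),\ b=_{\mathsf m}B\in\mathcal M,\ a^{\mathcal J}\in B^{\mathcal J}\}$ is acyclic.

Then $\mathcal J$ is isomorphic to an interpretation that satisfies $\mathcal M$ and has its domain in $S_m$.

*Proof.* Regard the elements not named in $\mathcal M$ as the atoms $S_0$. List the others as $x_1,x_2,\dots$ in a topological order. Let $E_i$ be the extension of a concept equated with $x_i$. The sets $E_i$ are well defined and pairwise different, and $E_i\subseteq Z_{i-1}:=S_0\cup\{x_1,\dots,x_{i-1}\}$.

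Let $f$ be the identity on $S_0$, and put $f(x_i)=f[E_i]\in S_i$. Suppose that $f$ is injective on $Z_{i-1}$. Then $f[E_i]\ne f[E_j]$ for $j<i$, and $f[E_i]$ is not an atom. So $f$ is injective on $Z_i$. The image of $\mathcal J$ under $f$ is the required interpretation. ∎

## 4 A $2^{O(n^2)}$ Decision Procedure for $\mathcal{ALCM}$

For a linear order $<$ on $\mathsf{dom}(\mathcal M)$, let
$$\Gamma_<=\{\neg B(a)\mid a\in\mathsf{dom}(\mathcal M),\ b=_{\mathsf m}B\in\mathcal M,\ b\le a\}.$$

**Lemma 3 (Orders).** A separated knowledge base is consistent iff the $\mathcal{ALC}$ knowledge base $(\mathcal T,\mathcal A\cup\Gamma_<)$ is consistent for some $<$.

*Proof.* Given a model, order the individuals by the least $h$ such that their value lies in $S_h$, breaking ties arbitrarily. Members come before the sets that contain them, so $\Gamma_<$ holds.

Conversely, take a model of $(\mathcal T,\mathcal A\cup\Gamma_<)$ in which different names denote different elements. For any two concepts of $\mathcal M$, add a disjoint model of $\mathcal T$ in which they differ. Add one more disjoint model of $\mathcal T$, and apply Lemma 2. ∎

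**Lemma 4 (Separation).** In time $2^{O(\sigma)}n^{O(1)}$, any knowledge base can be turned into an equiconsistent separated one with no new individuals, atomic concepts or restrictions.

*Proof.* Apply the following steps for as long as possible.

- If $a=b$ is in $\mathcal A$, delete it and replace $b$ by $a$ everywhere.
- If $a=_{\mathsf m}A$ and $a=_{\mathsf m}B$ are different axioms, delete the second and add $A\equiv B$ to $\mathcal T$.
- If $a=_{\mathsf m}A$ and $b=_{\mathsf m}B$ have different individuals and $\mathcal T\models A\equiv B$, replace $b$ by $a$ everywhere.

Each step preserves consistency and inconsistency. Each removes an equality assertion, an Mbox axiom or an individual. The entailments can be read off the types. ∎

**Theorem 1 (Running Time).**

1. Consistency in $\mathcal{ALCM}$ is decidable in time $2^{O(\sigma^2)}n^{O(1)}$, and hence in time $2^{O(n^2)}$.
2. For separated knowledge bases whose Abox is a forest, time $m!\,2^{O(\sigma)}n^{O(1)}$ suffices. This is $2^{O(n\log n)}$, and it is $2^{O(n)}$ for $\mathcal{ALC}$.

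*Proof.* For part 1, apply Lemma 4 and reject if an assertion $a\ne a$ is present. Then try all of the at most $\sigma!$ orders and all $2^{O(\sigma^2)}$ assignments of types to individuals. Lemmas 1 and 3 give correctness.

For part 2, again reject if some $a\neq a$ is present. Choose a root in each tree and try every order $<$. Call a type *good for $a$* if

- it agrees with the concept assertions on $a$ in $\mathcal A\cup\Gamma_<$, and
- every child of $a$ has a good type compatible with it along the role assertion that joins them.

Good types are computed bottom-up. By Lemma 1, $(\mathcal T,\mathcal A\cup\Gamma_<)$ is consistent iff every root has a good type. ∎

**Example 3.** A sharper analysis of the algorithm of [1] would not give this bound. Take the axioms $a_i=_{\mathsf m}A_i$ and $\top\sqsubseteq B_i\sqcup C_i$ for $i\le k$. We read the $\sqcup$-rule of [1] with the usual side condition that neither disjunct is present.

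On the branches that declare all $a_i$ different, the calculus creates at least $\binom k2$ new individuals, each with $k$ independent disjunctions. Different choices give different labels. So the graph has at least $2^{k\binom k2}=2^{\Omega(n^3)}$ nodes.

## 5 A Refutation Calculus for $\mathcal{ALCM}$

A *literal* is an assertion $C(a)$, $\neg C(a)$, $a=b$ or $a\ne b$, where $C\in\mathsf{sc}(\mathcal K)$ and $a,b$ are individuals of $\mathcal K$. We write $\mathcal K^-$ for $\mathcal K$ without its role assertions.

**Definition 4 (Analytic Refutation).** An *analytic refutation* of $\mathcal K$ is a finite rooted directed acyclic graph in which every node has at most two children. Each node $v$ is labelled by a set $\Gamma_v$ of literals, subject to two conditions.

1. The root has the empty label.
2. For each node $v$ there is a set $\rho_v$ of at most one role assertion of $\mathcal K$ such that every model of $\mathcal K^-\cup\rho_v\cup\Gamma_v$ satisfies the label of some child of $v$.

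The *size* of the refutation is its number of nodes.

A model of $\mathcal K$ would give an infinite path, so only inconsistent knowledge bases have refutations.

The calculus is a semantic strengthening of resolution over the literals. A node may branch on a literal, split a disjunction, decide an equality, or propagate along a role assertion. A child may omit literals of its parent and may have several parents. This expresses backjumping, global caching and the reuse of learned conflicts.

Condition 2 refers to $\mathcal{ALCM}$ models. Therefore all reasoning about anonymous elements, extensionality and circularities is free. The calculus does not allow labels with concepts outside $\mathsf{sc}(\mathcal K)$.

**Theorem 2 (Size of Analytic Refutations).** Over inconsistent knowledge bases of size at most $n$, the worst-case size of a smallest analytic refutation is as follows.

| Abox | $\mathcal{ALC}$ | separated $\mathcal{ALCM}$ | $\mathcal{ALCM}$ |
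|---|---|---|---|
| matching, or forest | $2^{O(n)}$ | $2^{\Theta(n\log n)}$ | $2^{\Theta(n^2)}$ |
| arbitrary | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2)}$ |

The upper bounds are proved in Lemma 5. The lower bounds are Theorems 3 and 4.

**Lemma 5 (Upper Bounds).** Every inconsistent $\mathcal K$ has an analytic refutation of size $2^{O(n^2)}$. If $\mathcal K$ is separated and its Abox is a forest, it has one of size $(m+1)^{O(m)}2^{O(n)}$.

*Proof.* For the first claim, branch on all $O(n^2)$ literals, and let $\Gamma$ be a resulting label. Suppose that $\mathcal K^-\cup\Gamma$ has a model, and still has one after adding any single role assertion. Then the types fixed by $\Gamma$ are compatible along all role assertions. By Lemma 1(2), adding the asserted edges to a model of $\mathcal K^-\cup\Gamma$ gives a model of $\mathcal K$. This is impossible, so $\Gamma$ may label a leaf.

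For the second claim, we may assume that no assertion $a\neq a$ is present. We proceed in two stages.

*Finding an order.* We keep a *list* $b_1,\dots,b_j$ of individuals of $\mathcal M$ and a *walk* $c_1,\dots,c_s$ of different unlisted ones. Write $B_i$ and $C_i$ for their concepts. The label contains $\neg B_i(a)$ for all $a\in\mathsf{dom}(\mathcal M)\setminus\{b_1,\dots,b_{i-1}\}$. It also contains $C_i(c_{i+1})$ for $i<s$.

Branch on $C_s(a)$ for the unlisted $a\in\mathsf{dom}(\mathcal M)$, in a fixed order, until an answer is positive.

- If $C_s(a)$ holds and $a$ is on the walk, the label describes a membership cycle. The node is a leaf.
- If $C_s(a)$ holds and $a$ is not on the walk, forget the negative answers of this scan and append $a$ to the walk.
- If all answers are negative, append $c_s$ to the list, forget the walk, and start a new walk at the first unlisted individual.

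A node is determined by the list, the walk and the progress of the scan. So this stage has $(m+1)^{O(m)}$ nodes, and each of its open branches ends in a label $\Gamma_<$.

*Descending the forest.* By Lemma 3, some root has no good type for this order. Keep $\Gamma_<$ and branch on all concept literals of that root. We reach a node that describes an individual $a$ by a set $t\subseteq\mathsf{sc}(\mathcal K)$ that is not a good type for $a$.

If $t$ is not a type, or contradicts a concept assertion of $\mathcal A\cup\Gamma_<$, the node is a leaf. Otherwise some child $b$ of $a$ has no good type compatible with $t$. Branch on all concept literals of $b$, obtaining $t'$. If $t'$ is not a type compatible with $t$, we have a leaf, by the role assertion joining $a$ and $b$. Otherwise $t'$ is not good for $b$, so we forget $t$ and continue with $b$.

After merging the nodes with the same $a$ and $t$, this stage has $2^{O(n)}$ nodes for each order. ∎

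## 6 Lower Bounds for the Calculus

Both lower bounds encode a contradictory system of parity equations on a graph. We first show that a refutation must, at some node, remember many edges. We then make each edge expensive to remember.

### 6.1 Parity Systems

Let $H$ be a connected loopless multigraph with $k\ge2$ vertices. Give its vertices *charges* $\chi_v\in\{0,1\}$ with odd sum. A *valuation* assigns a bit to each end of each edge, so that the bits at each vertex $v$ add up to $\chi_v$ modulo 2. An edge is *broken* if its two bits differ. Every valuation has an odd number of broken edges.

**Lemma 6 (Wide Labels).** Suppose that each valuation $y$ is associated with a model $\mathcal I_y$ of $\mathcal K^-$, and that the following hold for a number $w$.

- **(P1)** The truth value of each literal in $\mathcal I_y$ is either independent of $y$, or is the bit at a fixed end of a fixed edge, or is the complement of that bit. In the last two cases we say that the literal *reads* the edge.
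- **(P2)** Each role assertion has a set of at most $w$ edges such that it holds in $\mathcal I_y$ whenever none of them is broken.
- **(P3)** Deleting at most $4w$ edges from $H$ always leaves a component with more than $k/2$ vertices.

Then every analytic refutation of $\mathcal K$ has a label that is true in some $\mathcal I_y$ and reads more than $w$ edges.

*Proof.* Flipping the bits of two edges at a common vertex preserves the charges and toggles whether these two edges are broken. Repeating this along a path toggles only its first and last edge. Since $H$ is connected, some valuation has exactly one broken edge.

Call a label *possible* if it is true in some $\mathcal I_y$. Suppose that every possible label $\Gamma$ reads at most $w$ edges. Let $H_\Gamma$ be the component with more than $k/2$ vertices that remains after deleting these edges. Call a node *live* if its label $\Gamma$ is true in some $\mathcal I_y$ where $y$ has exactly one broken edge, and this edge lies in $H_\Gamma$. The root is live.

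Let $v$ be live, with label $\Gamma$ and witness $y$. Delete from $H$ the edges read by $\Gamma$, the edges read by the possible labels of its children, and the edges given by (P2) for $\rho_v$. By (P3), a component $H^*$ with more than $k/2$ vertices remains. It contains an edge $e$. Moreover, $H^*$ is a subgraph of $H_\Gamma$, and of $H_{\Gamma'}$ for every possible label $\Gamma'$ of a child.

Move the broken edge of $y$ to $e$ along a path in $H_\Gamma$, obtaining $y'$. No edge read by $\Gamma$ is changed, so $\mathcal I_{y'}$ satisfies $\Gamma$. It satisfies $\rho_v$ by (P2). Hence it satisfies the label of a child of $v$, and that child is live.

So every live node has a live child. This is impossible in a finite acyclic graph. ∎

### 6.2 Tests in the Tbox

Given atomic concepts $X_1,\dots,X_k$, the *word* of an element is the bit string that records which of them contain it. The next lemma checks a property of this word while keeping the computation away from the named individuals.

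**Lemma 7 (Tests).** Fix a language $Q$ decidable in linear space. Given atomic concepts $D,X_1,\dots,X_k$, one can construct in polynomial time a Tbox of size $O(k)$, whose other names are fresh, with the following properties.

1. In each of its models, every element of $D$ has its word in $Q$.
2. Any interpretation of the old names in which every element of $D$ has its word in $Q$ extends to a model. The new elements belong to no old atomic concept and have no edges of old roles.
3. In this extension, the truth of each subconcept of the Tbox at an old element is a fixed function of membership in $D$ and in at most one fixed $X_l$.

*Proof.* Take a deterministic one-tape machine for $Q$ that works in cells $1,\dots,\lambda$, where $\lambda=O(k)$, and keeps its configuration after halting. Its input is in cells $2,\dots,k+1$ and its head starts in cell 1. Cells $0$ and $\lambda+1$ always hold $\#$.

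Write configurations as words over a finite alphabet. The next letter in cell $i$ is then a function $\theta$ of the present letters in cells $i-1,i,i+1$. With fresh names $\mathit{Run}$, $L_{i,\gamma}$ and $S$, take the axioms
$$
\begin{array}{ll}
D\sqsubseteq\exists S.\mathit{Run},\quad \mathit{Run}\sqsubseteq\exists S.\mathit{Run},&\\
D\sqcap X_l\sqsubseteq\forall S.L_{l+1,1},\quad D\sqcap\neg X_l\sqsubseteq\forall S.L_{l+1,0}&(l\le k),\\
D\sqsubseteq\forall S.L_{i,\gamma}&(i\text{ a non-input cell with initial letter }\gamma),\\
\mathit{Run}\sqsubseteq\forall S.L_{i,\#}&(i=0,\lambda+1),\\
L_{i-1,\alpha}\sqcap L_{i,\beta}\sqcap L_{i+1,\gamma}\sqsubseteq\forall S.L_{i,\theta(\alpha,\beta,\gamma)}&(1\le i\le\lambda),\\
L_{i,\gamma}\sqsubseteq\bot&(\gamma\text{ carries the rejecting state}).
\end{array}
$$

An element of $D$ starts an infinite $S$-path that carries the computation on its word. This gives part 1. For part 2, attach to each element of $D$ a path of new elements that carries exactly this computation.

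At an old element, $\mathit{Run}$ and all $L_{i,\gamma}$ are false, and $\exists S.\mathit{Run}$ agrees with $D$. The concept $\forall S.L_{i,\gamma}$ is true outside $D$. Inside $D$, it depends only on the initial letter in cell $i$. Inspection of the axioms gives part 3. ∎

In all our constructions, the left side of each inclusion has a conjunct that is an atomic concept not occurring in the Mbox. An element outside these concepts satisfies every inclusion. So the elements added by Lemma 7 satisfy the rest of the Tbox, and so do isolated elements that belong only to concepts of the Mbox.

### 6.3 The Price of Extensionality

Fix constants $\Delta$ and $c$, and a language $Q$ decidable in linear space. A *network of width $b$* has a set $V$ of nodes. Each node is to receive a word made of a $c$-bit *tag* and $\Delta$ *blocks* of $b$ bits. The network has two kinds of constraints.

- A *pin* prescribes one bit of one node.
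- A *link* requires a block of one node to equal a block of another.

A *candidate* gives each node a word in $Q$ and respects the pins. A *solution* is a candidate that also respects the links.

We associate an $\mathcal{ALC}$ knowledge base $\mathcal K_{\mathcal N}$ with a network $\mathcal N$. It has one atomic concept for each position of the word, and $X_{h,l}$ denotes the one for bit $l$ of block $h$. The Tbox consists of the test of Lemma 7 for $Q$, with $D=\mathit{Node}$, and of the axioms
$$\mathit{Node}\sqcap X_{h,l}\sqsubseteq\forall R_{h,h'}.X_{h',l},\qquad \mathit{Node}\sqcap\neg X_{h,l}\sqsubseteq\forall R_{h,h'}.\neg X_{h',l}$$
for $h,h'\le\Delta$ and $l\le b$. The Abox contains $\mathit{Node}(v)$ for each $v\in V$, and one concept assertion for each pin. For each link between block $h$ of $u$ and block $h'$ of $v$, it contains $R_{h,h'}(u,v)$.

The $\mathcal{ALCM}$ knowledge base $\mathcal K'_{\mathcal N}$ is obtained as in Example 1. Replace each occurrence of an individual $v$ in a role assertion by a new individual $v'$. Add $v=_{\mathsf m}F_v$ and $v'=_{\mathsf m}F_v$, where $F_v$ is a fresh concept. The Abox of $\mathcal K'_{\mathcal N}$ is a matching.

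With $\ell$ links and $p$ pins, both knowledge bases have size $O(|V|+b+\ell+p)$, and $\sigma=O(|V|+b+\ell)$.

**Lemma 8 (Networks).** Let $\mathcal K$ be $\mathcal K_{\mathcal N}$ or $\mathcal K'_{\mathcal N}$.

1. Each candidate $y$ has a model $\mathcal I_y$ of $\mathcal K^-$ that satisfies the role assertions of all links respected by $y$.
2. The truth value of each literal in $\mathcal I_y$ is constant, or is a fixed bit of $y$ or its complement.
3. $\mathcal K$ is consistent iff $\mathcal N$ has a solution.

*Proof.* Put each $v\in V$ in $\mathit{Node}$, give it the word $y_v$, and let all its copies $v'$ denote it. For all $h,h'$, give $v$ a new $R_{h,h'}$-successor outside $\mathit{Node}$ whose block $h'$ equals block $h$ of $v$. Add the edges of the links respected by $y$. Give each $F_v$ a new isolated element as its only member. Lemmas 7 and 2 now yield $\mathcal I_y$.

At $v$, the concepts $\forall R_{h,h'}.X_{h',l}$ and $\forall R_{h,h'}.\neg X_{h',l}$ agree with $X_{h,l}$ and $\neg X_{h,l}$, respectively. Equalities and the concepts $F_u$ have constant truth values at named elements. Together with Lemma 7(3), this gives part 2.

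If $y$ is a solution, then $\mathcal I_y$ is a model of $\mathcal K$. Conversely, in a model of $\mathcal K$, all copies of $v$ denote the same element, and the words of these elements form a solution. ∎

**Theorem 3 (Extensionality).** For all large $n$, there is an inconsistent $\mathcal{ALCM}$ knowledge base of size at most $n$, whose Abox is a matching, such that all its analytic refutations have size $2^{\Omega(n^2)}$. The same holds for $\mathcal{ALC}$ with arbitrary Aboxes.

*Proof.* We use the following fact [10]. There is $\eta>0$ such that, for all large even $k$, some 3-regular graph on $k$ vertices has at least $\eta|U|$ edges leaving each vertex set $U$ with $|U|\le k/2$.

Turn this graph into a network of width $k$. Each vertex has one block for each incident edge, and each edge links its two blocks. The tag is a single bit, pinned to 1 at one vertex and to 0 elsewhere. Let $Q$ be the words with an even number of ones.

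In a solution, the total number of ones would be even because of $Q$. It would also be odd, because the links pair up all bits except the tags. So both knowledge bases of Lemma 8 are inconsistent. They have size $O(k)$.

Choose a random *restriction* as follows. For each edge $e$ and each $l\le k/2$, independently choose one of the positions $2l-1,2l$ and a value for it, both uniformly. Fix this position to this value in both blocks of $e$.

Let $H$ have one edge for each unfixed position of each $e$, so that $e$ becomes $k/2$ parallel edges. Let $\chi_v$ be the tag of $v$ plus its fixed bits, modulo 2. The sum of the charges is odd. The valuations of $H$ are exactly the candidates that extend the restriction.

Put $w=\lfloor\eta k^2/20\rfloor$. Lemma 8 gives (P1), and it gives (P2) because $k/2\le w$ for large $k$. To leave only components of at most $k/2$ vertices, one must delete at least $\frac12\cdot\eta k\cdot\frac k2>4w$ edges. So (P3) holds.

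Fix a refutation. By Lemma 6, for every restriction some label *qualifies*: it is true in some $\mathcal I_y$ with $y$ extending the restriction, and it reads more than $w$ edges of $H$.

Fix a label $\Gamma$ that qualifies for some restriction. It has literals on positions from more than $w$ different pairs $(e,l)$. Choose one such literal for each of $w$ pairs. A random restriction falsifies each chosen literal with probability $1/4$, independently. So $\Gamma$ qualifies with probability at most $(3/4)^w$.

By the union bound, the refutation has at least $(4/3)^w=2^{\Omega(k^2)}$ nodes. ∎

### 6.4 The Price of Well-foundedness

In a separated knowledge base we cannot glue individuals together. Instead, we use Example 2 to make unconnected individuals agree on a set. Well-foundedness allows a whole increasing chain of such sets, and the position at which an element enters the chain costs $\Theta(\log n)$ bits to remember.

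**Theorem 4 (Well-foundedness).** For all large $n$, there is an inconsistent separated $\mathcal{ALCM}$ knowledge base of size at most $n$, whose Abox is a matching, such that all its analytic refutations have size $2^{\Omega(n\log n)}$.

*Proof.* Let $r$ be large. The indices $i,j$ range over $1,\dots,r$.

**The knowledge base.** Take $r$ *registers*, each with a *row* of $r$ red *cells* and a row of $r$ blue cells. For a set $W$ of cells, let $\beta_j(W)$ be the parity of the number of red cells of register $j$ in $W$. Put $\lambda_i=r(2i-1)$. Let $\chi_1=1$, and $\chi_i=0$ for $i>1$.

For all cells $c$ and all $i\ne j$, the Mbox contains
$$x_c=_{\mathsf m}X_c,\qquad \bar x_c=_{\mathsf m}\bar X_c,\qquad p_{ij}=_{\mathsf m}P_{ij},\qquad g_i=_{\mathsf m}G_i.$$
The Abox contains
$$
\begin{array}{l}
\mathit{Cell}(x_c),\quad R(x_c,\bar x_c),\qquad \mathit{Guard}(g_i),\quad I_i(g_i),\\
\mathit{Reader}(p_{ij}),\quad I_i(p_{ij}),\quad J_j(p_{ij}),\qquad R'(p_{ij},p_{ji})\ \text{ for } i<j.
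\end{array}
$$
We use further atomic concepts $Y_c$. For an element $e$, write
$$X(e)=\{c\mid e\in X_c\},\qquad Y(e)=\{c\mid e\in Y_c\},\qquad Z(e)=\{c\mid e\notin\bar X_c\}.$$
The Tbox has four parts. The last two are instances of Lemma 7, with separate fresh names.

- **(T1)** $\mathit{Cell}\sqsubseteq P_{ij}\sqcup\forall R.G_i$, for all $i\ne j$.
- **(T2)** $\mathit{Reader}\sqcap Y_c\sqsubseteq\forall R'.X_c$ and $\mathit{Reader}\sqcap\neg Y_c\sqsubseteq\forall R'.\neg X_c$, for all $c$.
- **(T3)** Each $e$ in $\mathit{Reader}$ belongs to exactly one $I_i$ and exactly one $J_j$. For these indices, $|X(e)|=\lambda_i$ and $\beta_j(X(e))=\beta_i(Y(e))$.
- **(T4)** Each $e$ in $\mathit{Guard}$ belongs to exactly one $I_i$. For this index, $|Z(e)|=\lambda_i$ and $\sum_{j\ne i}\beta_j(Z(e))\equiv\chi_i\pmod 2$.

The size is $O(r^2)$ and the Abox is a matching. The knowledge base is separated, because an isolated element may belong to any single concept of the Mbox.

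**Inconsistency.** Suppose there is a model, and let $c\in X(p_{ij})$. Then $p_{ij}\in x_c$, so $x_c\notin p_{ij}$ by well-foundedness. By (T1), $\bar x_c\in g_i$. Hence $g_i\notin\bar x_c$, that is, $c\in Z(g_i)$.

Thus $X(p_{ij})\subseteq Z(g_i)$. Both sets have $\lambda_i$ elements, so they are equal. For $i<j$, (T2) now gives $Y(p_{ij})=X(p_{ji})=Z(g_j)$. By (T3), $\beta_j(Z(g_i))=\beta_i(Z(g_j))$. Adding the equations of (T4) over all $i$ gives $0\equiv1\pmod 2$.

**A family of models of $\mathcal K^-$.** Let $H$ be the complete graph on $\{1,\dots,r\}$, with the charges $\chi_i$. For a valuation $y$, let $y_{ij}$ be the bit at the end $i$ of the edge $\{i,j\}$, and put $y_{ii}=0$. A *schedule* $t$ numbers the cells of each row bijectively by $1,\dots,r$.

Given $t$ and $y$, let $W_i$ contain all cells with $t(c)<i$. From each register $j$, let it also contain exactly one of the two cells with $t(c)=i$, chosen so that $\beta_j(W_i)=y_{ij}$. Then
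$$|W_i|=\lambda_i\qquad\text{and}\qquad W_1\subseteq\dots\subseteq W_r .$$
For $i\ne j$, define $V_{ij}$ like $W_j$, except that the choice in register $i$ is made so that $\beta_i(V_{ij})=y_{ij}$. If $\{i,j\}$ is not broken, then $V_{ij}=W_j$.

Interpret the individuals as different elements. Besides the asserted concepts, give them exactly the following memberships:
$$
\begin{array}{c}
X(p_{ij})=W_i,\qquad Y(p_{ij})=V_{ij},\qquad Z(g_i)=W_i,\\
x_c\in P_{ij}\iff c\notin W_i,\qquad \bar x_c\in G_i\iff c\in W_i .
\end{array}
$$
Include all asserted $R$-edges. Include the asserted edge $R'(p_{ij},p_{ji})$ when $\{i,j\}$ is not broken. Give every $p_{ij}$ a new $R'$-successor $e$ with $X(e)=V_{ij}$ and no other memberships. Give each concept of the Mbox an isolated element of its own. Axioms (T1) and (T2) hold, and so do the conditions in (T3) and (T4). Extend the interpretation by Lemma 7.

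We check that membership is acyclic. Let $\tau(c)$ be the least $i$ with $c\in W_i$, or $r+1$ if there is none. Assign the heights
$$p_{ij}\mapsto-2i,\qquad x_c\mapsto1-2\tau(c),\qquad g_i\mapsto2i,\qquad \bar x_c\mapsto2\tau(c)-1.$$
Whenever an individual belongs to the concept of another, it has the smaller height. So Lemma 2 gives a model $\mathcal I_{t,y}$ of $\mathcal K^-$.

**What literals can say.** At $x_c$, the concepts $P_{ij}$ and $\forall R.G_i$ express $c\notin W_i$ and $c\in W_i$. At $p_{ij}$, the concepts $\forall R'.X_c$ and $\forall R'.\neg X_c$ express $c\in V_{ij}$ and $c\notin V_{ij}$. Lemma 7(3) covers the subconcepts of the tests.

It follows that each literal is constant over all $t$ and $y$, or expresses $c\in U$, or expresses $c\notin U$. Here $c$ is a fixed cell, and $U$ is a fixed one of the sets $W_i$ and $V_{hi}$. We call such a literal *positive* or *negative* on $c$, respectively, and we call $i$ its *level*.

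The statement $c\in U$ is true if $t(c)<i$ and false if $t(c)>i$. Suppose that $t(c)=i$, and let $j$ be the register of $c$. The statement is then constant if $j=i$, and otherwise it is determined by the bit at one end of $\{i,j\}$. Thus (P1) holds for each fixed $t$, and the literals on any one cell read at most one edge.

Put $w=\lfloor r^2/20\rfloor$. Condition (P2) holds with sets of at most one edge. To leave only components of at most $r/2$ vertices, one must delete at least $r^2/4>4w$ edges. So (P3) holds.

**Counting.** Fix a refutation. By Lemma 6, for every schedule $t$ some label *qualifies*: it is true in some $\mathcal I_{t,y}$ and, for more than $w$ cells $c$, it has a literal on $c$ of level $t(c)$.

Fix a label $\Gamma$. Let $u(c)$ be the least level of its positive literals on $c$, and let $l(c)$ be the greatest level of its negative literals on $c$, when these exist. If $\Gamma$ is true in $\mathcal I_{t,y}$, then $l(c)\le t(c)\le u(c)$. So $\Gamma$ qualifies for $t$ only if
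$$t(c)\in\{l(c),u(c)\}\quad\text{for at least }w\text{ cells }c.$$

There are at most $3^{2r^2}$ ways to choose $w$ cells and one of these values for each. Choose $t$ uniformly at random. The probability that $h$ given cells of one row receive prescribed values is at most
$$\frac{(r-h)!}{r!}\le (r!)^{-h/r}\le(e/r)^h,$$
and different rows are independent. Hence $\Gamma$ qualifies with probability at most $3^{2r^2}(e/r)^w=2^{-\Omega(r^2\log r)}$.

By the union bound, the refutation has $2^{\Omega(r^2\log r)}$ nodes. Taking $r=\Theta(\sqrt n)$ proves the theorem. ∎

This completes the proof of Theorem 2.

## 7 A Lower Bound for Arbitrary Algorithms

Outside a fixed calculus, a lower bound above $2^{O(n)}$ would separate P from NP. Indeed, once the types have been computed, what remains of Theorem 1 is an NP question about a table of size $2^{O(n)}$.

We therefore give a conditional result. The *Satisfiability Hypothesis* [14] says that there is no $\varepsilon>0$ for which satisfiability of CNF formulas of length $N$ is decidable in time $2^{O(N^{1-\varepsilon})}$. Time classes refer to multitape Turing machines.

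**Theorem 5 (The Exponent Two).** Let $1\le c<2$. Consider consistency in $\mathcal{ALCM}$ for Aboxes that are matchings.

1. If it is decidable in time $2^{O(n^c)}$, then $\mathrm{NTIME}(N^2)\subseteq\mathrm{DTIME}(2^{O(N^c)})$.
2. If it is decidable in time $2^{O(\sigma^c)}n^{O(1)}$, then the Satisfiability Hypothesis is false.

Both statements also hold for $\mathcal{ALC}$ with arbitrary Aboxes.

*Proof.* Consider a nondeterministic machine with $q$ two-way infinite tapes. Suppose that it runs for at most $b^2$ steps on an input of length $N$, and idles after halting. Cut time into $b$ *phases* of $b$ steps, and cut each tape into *segments* of $b$ cells.

During a phase, each head stays in its starting segment or in one of the two neighbouring ones. These $3q$ segments form the *window* of the phase. From one phase to the next, the starting segment of each head changes by $-1$, $0$ or $1$. There are $3^{qb}$ sequences of such displacements, and each sequence determines all the windows.

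For each sequence we build a network of width $O(b)$, with one node per phase. A node has a *before* block and an *after* block for each segment of its window. It has two further blocks for the *control* before and after the phase, that is, the state and the offsets of the heads in their segments. Its tag is pinned, and records

- the displacements in this phase;
- whether the phase is the first, and whether it is the last;
- which segments of the window contain no input and lie in no earlier window.

The language $Q$ says that some $b$ steps of the machine lead from the before blocks to the after blocks, with the recorded displacements. It also requires the marked segments to be blank before the phase, the first control to be initial, and the last state to be accepting. Trying all sequences of $b$ moves decides $Q$ in linear space.

Link the control after each phase to the control before the next. If a segment lies in an earlier window, link its before block to its after block in the latest such phase. If it lies in no earlier window and contains input, pin its before block to its initial contents.

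By induction on the phases, the solutions describe exactly the accepting computations with the chosen displacements. There are $O(b)$ links and $O(N+b)$ pins. By Lemma 8, acceptance reduces to $2^{O(b)}$ consistency tests, each of size $O(N+b)$ and with $\sigma=O(b)$. We may use either $\mathcal K'_{\mathcal N}$ or $\mathcal K_{\mathcal N}$.

For part 1, take $b=O(N)$. The total time is $2^{O(N^c)}$.

For part 2, recall that satisfiability is decidable in nondeterministic time $N(\log N)^{O(1)}$ [13]. So we may take $b=\sqrt N(\log N)^{O(1)}$. The total time is $2^{O(b^c)}N^{O(1)}$, which is $2^{O(N^{1-\varepsilon})}$ for any $\varepsilon<1-c/2$. ∎

## 8 Related Work

The bound $O(2^{n^4})$ of [1], obtained by extending the calculus of Nguyen and Szałas [3], is the only explicit bound for $\mathcal{ALCM}$ that we know. We are not aware of an earlier lower bound for it beyond the one inherited from $\mathcal{ALC}$. Lemma 2 and the transfer of equalities in Lemma 4 come from [1,2]. The $\mathcal{ALC}$ cases of Theorem 1 are folklore consequences of type elimination [4].

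The proofs in Section 6 use classical tools of proof complexity. Parity systems on graphs are due to Tseitin [5], and Urquhart [6] proved their hardness on expanders. Lemma 6 is a version of the width argument of Ben-Sasson and Wigderson [7], in the style of Pudlák's games [20]. Passing from width to size by random restrictions follows Beame and Pitassi [8], and the restriction in Theorem 3 is the usual one for substitution by parities [9].

Lemma 7 adapts the machine simulation of Fischer and Ladner [11]. The division into phases in Theorem 5 goes back to Hopcroft, Paul and Valiant [12]. The idea of storing information in a growing set comes from the write-once memories of Rivest and Shamir [15]. The main new construction is that of Theorem 4, in which well-foundedness makes such a memory common to individuals that the Abox does not connect.

Bounds of the form $2^{\Omega(n\log n)}$ for ordering problems have been derived from the Exponential Time Hypothesis, for example by Kim and Gonçalves [16]. Recent preprints refute that hypothesis [17] and simulate nondeterministic machines in subexponential time [18]. We do not assume it, and we do not claim a $2^{\Omega(n^2)}$ bound for all algorithms. The Satisfiability Hypothesis has been put forward as a replacement [19]. The assumption needed to obtain a lower bound from Theorem 5(1) is at least as strong as that hypothesis.

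## 9 Conclusions and Future Work

The exponent in the bound of [1] drops from $n^4$ to $n^2$, and no reasoner that produces analytic refutations can lower it further. On forest Aboxes, the size of such refutations separates the two ingredients of the semantics. Well-foundedness raises the exponent from $O(n)$ to $\Theta(n\log n)$, and equalities forced by extensionality raise it to $\Theta(n^2)$.

Two questions remain open. Our unconditional bounds do not cover calculi that introduce new concepts, and it would be interesting to know whether they extend to them. Also, Theorem 5 says nothing about separated knowledge bases with forest Aboxes. We do not know whether an algorithm of a different kind decides these in time $2^{O(n)}$.
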